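# The Exact Price of Penalties in Local Search for Robust $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study swap local search for Euclidean $k$-means with penalties ($k$-MeaP) and with outliers ($k$-MeaO), with no bound on the dimension. Wang, Möhring, Wu, Xu and Zhang showed that, with swaps of size $\Theta(1/\varepsilon)$, a local optimum of $k$-MeaP costs at most $9+\varepsilon$ times the optimal connection cost plus $3+\varepsilon$ times the optimal penalty cost. We determine how far these two factors can be lowered. The minimal pairs valid for some fixed swap size are exactly
$$\Big(\frac{r(r+3)}{r-1},\ \frac r{r-1}\Big),\qquad r\ge3,$$
and swaps of size $\lceil r\rceil$ suffice. In particular, three swaps give $(9,3/2)$, and no fixed swap size improves one of these factors without worsening the other. The lower bound holds for uniform penalties, with new centers allowed anywhere in space. For $k$-MeaO with $z$ outliers, we consider local search with one uniform penalty, a constant multiple of the estimated optimum divided by $z$. If $Bz$ points may be discarded, where $B>1$, the infimum of the ratios of this method is $(1+2\sqrt{B/(B-1)})^2$.

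## 1 Introduction

The $k$-means objective is a standard tool of data analysis, and swap local search is among the simplest methods that approximate it within a constant factor. Since a few remote points can dominate a sum of squares, one often allows points to be left unserved, either at a price or up to a budget. This gives the following two problems.

**Definition 1.1 ($k$-Means with Penalties/Outliers).** Let $\mathcal X$ be a multiset of $n$ points in $\mathbb R^d$. A solution consists of a set $S$ of at most $k$ centers and a set $P\subseteq\mathcal X$ of unserved points. Its *connection cost* is $C=\sum_{x\notin P}d^2(x,S)$. In $k$-MeaP, each point has a penalty $p_x\ge0$, the *penalty cost* is $\Pi=\sum_{x\in P}p_x$, and we minimize $C+\Pi$. In $k$-MeaO, we minimize $C$ subject to $|P|\le z$.

We first review what is known about local search with swaps of at most $\rho$ centers. For $k$-median, Arya et al. (2004) proved that the locality gap is exactly $3+2/\rho$. For $k$-means, Kanungo et al. (2004) proved an upper bound of $(3+2/\rho)^2$ and a lower bound of $9-\varepsilon$. For $k$-MeaP, Zhang et al. (2019) obtained the ratio $25+\varepsilon$. Wang et al. (2020) introduced adapted clusters and proved, up to the error of discretizing the centers, that
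$$C+\Pi\le(3+2/\rho)^2\,C^*+(3+2/\rho)(1+1/\rho)\,\Pi^*, \tag{1}$$
where $C^*$ and $\Pi^*$ are the two costs of an optimal solution.

For $k$-MeaO, the standard local search has an unbounded gap (Friggstad et al., 2019). Gupta et al. (2017) obtained a constant ratio by discarding more than $z$ points. Wang et al. (2020) lowered it to $9+\varepsilon$ with an outlier blowup of $O(k^2\log(n\delta)/\varepsilon)$, where $\delta$ is the normalized diameter.

Another route, due to Charikar et al. (2001), replaces the outlier budget by a uniform penalty. Combining it with local search, Guo et al. (2020) obtained ratio $3+\varepsilon$ with blowup $O(1/\varepsilon)$ for $k$-median. Grunau and Rozhoň (2022) obtained ratio $O(1/\varepsilon)$ with blowup $1+\varepsilon$ for $k$-means. Other techniques need no blowup: Krishnaswamy et al. (2018) achieve $53.002+\varepsilon$ for $k$-MeaO, and Jiang (2026) achieves $9+\varepsilon$. Our subject is the quality of local optima, rather than the best ratio attainable by any algorithm.

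Inequality (1) raises two questions. Is the dependence on $\rho$ real, as it is for $k$-median? And how small can the factor on $\Pi^*$ be? For $k$-median with penalties, Wang et al. prove the pair $(3+2/\rho,\,1+1/\rho)$, so that penalties are asymptotically paid at face value. Table 1 summarizes our answers for $k$-means.

**Table 1.** Bounds on local optima of $k$-MeaP.

| Reference | Swap size | Factor on $C^*$ | Factor on $\Pi^*$ | Minimal over all swap sizes |
|---|---|---|---|---|
| Wang et al. (2020) | $3$ | $121/9$ | $44/9$ | no |
| Wang et al. (2020) | $\Theta(1/\varepsilon)$ | $9+\varepsilon$ | $3+\varepsilon$ | no |
| This paper | $2$ | $10$ | $2$ | no |
| This paper | $3$ | $9$ | $3/2$ | yes |
| This paper, $r\ge3$ | $\lceil r\rceil$ | $r(r+3)/(r-1)$ | $r/(r-1)$ | yes |

### 1.1 Our techniques

For the lower bound we place points on the edges between local and optimal centers, as in the grid example of Kanungo et al. (2004). Penalties let the local solution waste centers on remote points, so we need a bipartite graph with an arbitrary ratio between its two degrees. We use the $\mathbb Z_2$-homology cover of a complete bipartite graph, a construction familiar from metric embeddings (Arzhantseva et al., 2012). We certify local optimality by a price: closing a center costs at least this price, and no point of space saves more. The certificate has the form of the dual constraints of Jain and Vazirani (2001).

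For the upper bound we keep the adapted clusters and test swaps of Wang et al., but change the center to which the points of an optimal cluster fall back. As in Arya et al. (2004), the fallback is the local center of another point of the same cluster. We draw it from a distribution obtained by the minimax theorem. A center that receives too many clusters cannot be closed, which is the source of the terms $1/\rho$ in (1). However, the points of such a center never have to move. Our distribution makes this saving offset the loss, whichever centers turn out to be overloaded.

### 1.2 Our contributions

**Definition 1.2.** A set $S$ of $k$ centers is a *$\rho$-local optimum* of $k$-MeaP if replacing at most $\rho$ of them by as many points of $\mathbb R^d$ never decreases $\mathrm{cost}(S)=\sum_x\min\{p_x,d^2(x,S)\}$. A pair $(\alpha,\beta)$ of nonnegative numbers is a *guarantee for $\rho$ swaps* if
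$$\mathrm{cost}(S)\le\alpha C^*+\beta\Pi^*$$
for every instance in every dimension, every $\rho$-local optimum $S$, and every solution with costs $C^*$ and $\Pi^*$.

For real $r>1$, put $\alpha_r=r(r+3)/(r-1)$ and $\beta_r=r/(r-1)$.

**Theorem 1.3.**

(i) If $2\le r\le\rho$, then $(\alpha_r,\beta_r)$ is a guarantee for $\rho$ swaps.

(ii) If no $r\ge3$ satisfies $\alpha\ge\alpha_r$ and $\beta\ge\beta_r$, then $(\alpha,\beta)$ is not a guarantee for any $\rho$. This remains true for uniform penalties and when $S$ is compared only with a global optimum.

Thus the locality gap of $k$-MeaP is exactly $9$ for every $\rho\ge3$. Moreover, a penalty factor $1+\gamma$ with $0<\gamma\le1/2$ forces the connection factor $5+4\gamma+1/\gamma$. With an $\varepsilon$ loss and $\rho\to\infty$, the pairs in (i) also follow from an intermediate inequality of Wang et al., restated below as (9). What is new in (i) is that they hold exactly at a bounded swap size. This size is asymptotically necessary.

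**Theorem 1.4.** Every guarantee for $\rho$ swaps has $\beta\ge1+1/(\sqrt\rho+1)^2$. Hence the least swap size admitting the penalty factor $1+\gamma$ is $(1+o(1))/\gamma$ as $\gamma\to0$. The example uses nonuniform penalties.

These two theorems concern search on the true objective. An algorithm may instead choose the scale of the penalties itself, as it must for $k$-MeaO. The *fixed-penalty method* has constants $\rho$ and $\mu>0$ and receives an estimate $U\ge\mathrm{OPT}$. It finds a $\rho$-local optimum for the uniform penalty $\mu U/z$ and discards the $\lfloor Bz\rfloor$ farthest points.

**Theorem 1.5.** Let $B>1$, $\varepsilon>0$ and $R(B)=(1+2\sqrt{B/(B-1)})^2$.

(i) For suitable $\rho$ and $\mu$, the fixed-penalty method has cost at most $(R(B)+\varepsilon)U$. If $B>4/3$, then $\rho=3$ and a suitable $\mu$ give cost at most $\big(9+\frac{49}{6B-8}\big)U$.

(ii) For all $\rho$ and $\mu$, there are an instance, an estimate $U\in[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$ and a local optimum for which the method has cost at least $(R(B)-\varepsilon)U$.

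Since $R(B)=9+6/B+O(B^{-2})$, a blowup of $\Theta(1/\varepsilon)$ is necessary and sufficient for this method to reach the ratio $9+\varepsilon$.

### 1.3 Outline of the paper

Section 2 fixes notation and collects known tools. Section 3 treats $k$-MeaP and proves Theorems 1.3 and 1.4. Section 4 treats $k$-MeaO and proves Theorem 1.5. Section 5 concludes.

## 2 Preliminaries

### 2.1 The models

For a center set $S$, let $s_x$ be a center nearest to $x$. Put $\mathrm{cost}(x)=\min\{p_x,d^2(x,s_x)\}$, $P=\{x:p_x\le d^2(x,s_x)\}$ and $N(s)=\{x\notin P:s_x=s\}$.

We compare $S$ with an arbitrary solution $(S^*,P^*)$. Let $o_x\in S^*$ be the center serving $x\notin P^*$, and let $N^*(o)$ be the cluster of $o$. Its *adapted cluster* (Wang et al., 2020) is $Q(o)=N^*(o)\setminus P$. Define
$$C^*(o)=\sum_{x\in N^*(o)}d^2(x,o),\qquad G(o)=\sum_{x\in N^*(o)}\mathrm{cost}(x)-C^*(o),\qquad \Delta=\sum_{x\in P^*}\big(p_x-\mathrm{cost}(x)\big).$$
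Then
$$0\le\Delta\le\Pi^*,\qquad \sum_{o\in S^*}G(o)=\mathrm{cost}(S)-C^*-\Pi^*+\Delta. \tag{2}$$
For a map $\phi:S^*\to S$ and a center $s\in S$, put
$$\lambda_\phi(s)=\sum_{x\in N(s)\setminus P^*}\big(d^2(x,\phi(o_x))-d^2(x,s)\big)+\sum_{x\in N(s)\cap P^*}\big(p_x-d^2(x,s)\big).$$
Every term is nonnegative, and the second sums add up to $\Delta$ over all $s$.

An implementation draws centers from a finite candidate set. Our lower bounds hold for every candidate set containing $S$. Our upper bounds use only swaps that open centers of $S^*$. They therefore hold for an $\hat\varepsilon$-approximate centroid set, as used by Wang et al., after multiplying $C^*$ by $1+\hat\varepsilon$.

### 2.2 Some technical lemmas

**Lemma 2.1 (Centroid Lemma; see Kanungo et al., 2004).** Let $x,x'$ be independent random points with the same finitely supported distribution and mean $m$. For every point $y$,
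$$\mathbb E\,d^2(x,y)=\mathbb E\,d^2(x,m)+d^2(m,y),\qquad \mathbb E\,d^2(x,m)=\tfrac12\mathbb E\,d^2(x,x').$$

**Lemma 2.2 (Dependent rounding; Gandhi et al., 2006).** Let $q_o$, for $o\in S^*$, be probability distributions on $S$, and put $y_s=\sum_oq_o(s)$. There is a random map $\phi:S^*\to S$ such that $\Pr[\phi(o)=s]=q_o(s)$ and, always, $|\phi^{-1}(s)|\in\{\lfloor y_s\rfloor,\lceil y_s\rceil\}$ for all $s$.

The next lemma restates Lemmas 3.2 and 3.3 of Wang et al. (2020) for an arbitrary map $\phi$. Put $m_s=|\phi^{-1}(s)|$, and call $s$ *free* if $m_s=0$. Since $|S^*|\le|S|$, we can give each non-free $s$ a set $F_s$ of $m_s-1$ free centers, with the sets $F_s$ pairwise disjoint.

**Lemma 2.3.** Let $S$ be a $\rho$-local optimum and let $m_s\ge1$. Then
$$\sum_{o\in\phi^{-1}(s)}G(o)\le\lambda_\phi(s)+\sum_{t\in F_s}\lambda_\phi(t)\qquad\text{if }m_s\le\rho, \tag{3}$$
$$\Big(1-\frac1{m_s}\Big)\sum_{o\in\phi^{-1}(s)}G(o)\le\sum_{t\in F_s}\lambda_\phi(t)\qquad\text{in all cases}. \tag{4}$$

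*Proof.* Let $A\subseteq S$ and $A^*\subseteq S^*$ satisfy $|A|=|A^*|\le\rho$ and $\phi^{-1}(A)\subseteq A^*$. The set $(S\setminus A)\cup A^*$ costs at least $\mathrm{cost}(S)$. This also holds if $A^*$ meets $S$, because putting closed centers back cannot increase the cost.

Send the points of $N^*(o)$ to $o$ for each $o\in A^*$. Consider any other point $x$ served by $A$. If $x\in P^*$, penalize it. Otherwise send it to $\phi(o_x)$, which is still open. This gives $\sum_{o\in A^*}G(o)\le\sum_{t\in A}\lambda_\phi(t)$.

The choice $A=\{s\}\cup F_s$, $A^*=\phi^{-1}(s)$ proves (3). Summing $G(o)\le\lambda_\phi(t)$ over all $o\in\phi^{-1}(s)$ and $t\in F_s$, with weight $1/m_s$, proves (4). ∎

## 3 Tight bounds for local search for $k$-MeaP

### 3.1 The analysis

We first choose a random fallback center for one adapted cluster. It is essential that a single distribution works for all sets $L$ of centers that may later be closed.

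**Lemma 3.1.** Let $r\ge2$, and let $Q\subseteq\mathcal X$ be nonempty with centroid $\bar x$. Let $b^2$ and $c^2$ be the averages over $Q$ of $d^2(x,s_x)$ and $d^2(x,\bar x)$. There is a distribution $q$ on $S$ such that, for every $L\subseteq S$,
$$\frac1{|Q|}\sum_{x\in Q:\,s_x\in L}\mathbb E_{s\sim q}\big[d^2(x,s)-d^2(x,s_x)\big]\le q(L)\,\frac{b^2-c^2}r+\frac{(r+1)^2}r\,c^2. \tag{5}$$

*Proof.* Let $x,y$ be independent and uniform in $Q$. Lemma 2.1 and Minkowski's inequality give
$$\mathbb E\big[d^2(x,s_y)-d^2(x,s_x)\big]\le c^2+(b+c)^2-b^2=2c^2+2bc. \tag{6}$$
If $b\le c$, let $q$ be the distribution of $s_y$. The left side of (5) is then at most $4c^2$, and the right side is at least $(r+2)c^2$. So assume $b>c$.

For $v\in[0,1]^S$ and $s\in S$, put
$$f(v,s)=\frac1{|Q|}\sum_{x\in Q}v(s_x)\big(d^2(x,s)-d^2(x,s_x)\big)-v(s)\,\frac{b^2-c^2}r .$$
This function is linear in $v$. By the minimax theorem, it suffices to find, for each $v$, a random center $s$ with $\mathbb Ef(v,s)\le(r+1)^2c^2/r$.

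Let $V$ be the average of $v(s_x)$ over $Q$, and let $W=1-V$. If $V=0$, then $f\le0$, so assume $V>0$. Let $\nu_1$ and $\nu_2$ be the distributions on $Q$ proportional to $v(s_x)$ and $1-v(s_x)$. If $W=0$, omit all terms involving $\nu_2$ and go to Case 2 below. Let $m$ be the mean of $\nu_1$, and put
$$b_i^2=\mathbb E_{\nu_i}d^2(x,s_x),\qquad c_i^2=\mathbb E_{\nu_i}d^2(x,m)\qquad(i=1,2).$$
We have $\bar x-m=W\,\mathbb E_{\nu_2}(x-m)$, so $d(\bar x,m)\le Wc_2$. Therefore
$$b^2=Vb_1^2+Wb_2^2,\qquad c^2=Vc_1^2+Wc_2^2-d^2(\bar x,m)\ge V(c_1^2+Wc_2^2). \tag{7}$$
By Lemma 2.1, the first term of $f(v,s)$ equals $V(c_1^2+d^2(m,s)-b_1^2)$. By Minkowski's inequality, $\mathbb E_{y\sim\nu_i}d^2(m,s_y)\le(b_i+c_i)^2$.

**Case 1:** $(b_2+c_2)^2\le b_1^2+c_1^2$. Take $s=s_y$ with $y\sim\nu_2$. Then $\mathbb Ef\le2Vc_1^2\le2c^2$, which suffices.

**Case 2:** $(b_2+c_2)^2>b_1^2+c_1^2$, or $W=0$. Take $s=s_y$ with $y\sim\nu_1$. The Cauchy–Schwarz inequality gives $\mathbb E\,v(s_y)\ge V$. Hence
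$$\frac rV\,\mathbb Ef\le2rc_1^2+2rb_1c_1-b^2+c^2 .$$
We must bound this by $(r+1)^2c^2/V$. By (7),
$$(r+1)^2c^2/V\ge c^2+r(r+2)(c_1^2+Wc_2^2).$$
It therefore suffices to show that
$$2rb_1c_1-r^2c_1^2\le Vb_1^2+W\big(b_2^2+r(r+2)c_2^2\big). \tag{8}$$
The left side is at most $b_1^2$. With $\eta=r(r+2)/(r+1)^2$, we also have
$$b_2^2+r(r+2)c_2^2\ \ge\ \eta(b_2+c_2)^2\ \ge\ \eta(b_1^2+c_1^2)\ \ge\ 2rb_1c_1-r^2c_1^2 .$$
The first step is Cauchy–Schwarz. The last holds because $\eta(\eta+r^2)\ge r^2$, which is equivalent to $\eta\ge r/(r+1)$. Averaging the two bounds with weights $V$ and $W$ gives (8). ∎

*Proof of Theorem 1.3(i).* For each $o\in S^*$, let $q_o$ be the distribution of Lemma 3.1 for $Q(o)$. If $Q(o)$ is empty, choose $q_o$ arbitrarily and read $b=c=0$. Draw $\phi$ as in Lemma 2.2, and put $L=\{s:y_s\le\rho\}$. Centers in $L$ always have $m_s\le\rho$. The others always have $m_s\ge\rho\ge r$, so every free center lies in $L$.

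Apply (3) to the non-free centers of $L$, and (4) to the centers outside $L$. The right side of (4) is nonnegative, so its coefficient $1-1/m_s$ may be lowered to $1-1/r$. Summing and taking expectations gives
$$\sum_o\Big(1-\frac1r+\frac{q_o(L)}r\Big)G(o)\le\mathbb E\sum_{s\in L}\lambda_\phi(s).$$

The right side of (5) is nondecreasing in both $b^2$ and $c^2$. For $Q=Q(o)$, we have $|Q|b^2\le G(o)+C^*(o)$ and $|Q|c^2\le C^*(o)$. Thus
$$\mathbb E\sum_{s\in L}\lambda_\phi(s)\le\sum_o\Big(\frac{q_o(L)}r\,G(o)+\frac{(r+1)^2}r\,C^*(o)\Big)+\Delta .$$
The terms containing $q_o(L)$ cancel. By (2),
$$\mathrm{cost}(S)\le C^*+\Pi^*+\frac{(r+1)^2}{r-1}C^*+\frac\Delta{r-1}\le\alpha_rC^*+\beta_r\Pi^*.\qquad∎$$

The test swaps have total weight at most $k$. So if the search stops once no swap saves an $\varepsilon/k$ fraction of the cost, where $\varepsilon<1/2$, the bound grows by a factor of at most $1/(1-2\varepsilon)$.

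For Section 4 we also record the inequality behind Theorem 3.5 of Wang et al. Put $\kappa=1+1/\rho$, and choose each $\phi(o)$ to be a center that meets the bound (6) for $Q(o)$. Lemma 2.3 and Cauchy–Schwarz give
$$\sum_oG(o)\le\kappa\sum_s\lambda_\phi(s)\le\kappa\big(2C^*+2\sqrt{CC^*}+\Delta\big).$$
By (2), it follows that
$$C+\Pi\le(1+2\kappa)C^*+2\kappa\sqrt{CC^*}+\kappa\Pi^*. \tag{9}$$

### 3.2 The tight example

Fix $\rho$, a real $b>1$ and $\zeta\in(0,1/2)$. For a large integer $D^*$, put
$$g=b^2-1,\quad\Lambda=2b+2,\quad D=\Big\lceil\frac{gD^*}{\Lambda-4\zeta}\Big\rceil,\quad\tau=(D-\rho)(\Lambda-3\zeta)+\rho\zeta .$$
The number $\tau$ will be the price of a center. Throughout, $D^*$ is sufficiently large in terms of $b,\zeta,\rho$.

**The graph.** Let $K$ be the complete bipartite graph with $D^*$ red and $D$ blue vertices, and fix a vertex $w_0$ of $K$. A set $\xi\subseteq E(K)$ has *type* $w$ if its odd-degree vertices form the set $\{w\}\triangle\{w_0\}$.

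The vertices of the graph $H$ are the sets that have a type, each colored like its type. A set $\xi$ of type $w$ is joined to $\xi\triangle\{ww'\}$, which has type $w'$, for every edge $ww'$ of $K$. Red vertices of $H$ have degree $D$, and blue vertices have degree $D^*$.

Two vertices of $H$ that differ in one edge of $K$ are adjacent, because that edge must join their types. Two red vertices have at most one common neighbor: if they have one, their symmetric difference is a two-edge path, whose middle vertex determines the neighbor.

**The core.** Place $\xi$ at $(b+1)\mathbf 1_\xi\in\mathbb R^{E(K)}$. On each edge of $H$, put one point at distance $b$ from the red end and distance $1$ from the blue end. These points form the *core*, and we identify them with their edges. Let $n_0$ be their number. Then $H$ has $k_0=n_0/D$ red vertices and $k_0^*=n_0/D^*$ blue vertices. Call two disjoint edges *linked* if an edge of $H$ joins an end of one to an end of the other.

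**Lemma 3.2.** The squared distance between distinct core points is $2$ if they share a blue end, and $2b^2$ if they share a red end. It is at least $2b^2+\Lambda$ if they are disjoint, and at least $2b^2+2\Lambda$ if they are disjoint and not linked.

*Proof.* Edges with a common end are orthogonal, which gives the first two values.

Consider disjoint edges in different coordinate directions. They differ in $h\ge1$ of the remaining coordinates, and their nearest ends differ in exactly those coordinates. The squared distance is $h(b+1)^2$ plus the squared distances from the two points to these ends. If $h=1$, the ends are adjacent and have opposite colors. The edges are then linked, and the total is $(b+1)^2+b^2+1=2b^2+\Lambda$. If $h\ge2$, the total is at least $2(b+1)^2+2=2b^2+2\Lambda$.

If the edges are parallel, their red ends have the same type. These ends differ in a nonempty even subgraph of $K$, which has at least four edges. The squared distance is then at least $3(b+1)^2\ge2b^2+2\Lambda$. ∎

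**The two solutions.** Give all points the same penalty $p\ge b^2+\Lambda$. Add $a$ *occupied sites*, each with $\lceil\tau/p\rceil$ coincident points, and $a'$ *vacant sites*, each with $\lfloor\tau/p\rfloor$ coincident points. The sites are at distance more than $2\sqrt p$ from each other and from the convex hull of the core. Put $k=k_0+a$.

The solution $S$ has a center at each occupied site and, for each red vertex, a center at the centroid of its $D$ points. Each core point is at squared distance $\bar b^2=(1-1/D)b^2$ from its own center. At any other red vertex, at least $D-1$ edges are disjoint from it. By Lemmas 2.1 and 3.2, its squared distance to the center of that vertex is at least
$$(1-1/D)(2b^2+\Lambda)-\bar b^2\ \ge\ \bar b^2+\Lambda-3\zeta. \tag{10}$$

The *reference solution* opens the blue vertices and the vacant sites, and leaves the occupied sites unserved. Its connection cost is $n_0$. It is feasible if $k_0^*+a'\le k$.

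**The certificate.** Let $A$ be a set of at most $\rho$ red vertices. At each $s\in A$, mark exactly $\rho$ edges, including all those whose blue end is adjacent to another member of $A$. There are at most $\rho-1$ of the latter. Put $\chi_x=\zeta$ for marked edges, $\chi_x=\Lambda-3\zeta$ for the other edges at $A$, and $\chi_x=0$ otherwise. The values $\chi_x$ at each member of $A$ sum to $\tau$. Let $\theta_x=\bar b^2+\chi_x$.

**Lemma 3.3.** For every point $y$ of the space, $\sum_{x\in\mathrm{core}}(\theta_x-d^2(x,y))^+\le\tau$.

*Proof.* Let $Y$ be the set of points with a positive term, and assume $Y\ne\emptyset$. Put $M(x,x')=\frac12(\theta_x+\theta_{x'}-d^2(x,x'))$. By Lemma 2.1,
$$\sum_{x\in Y}\big(\theta_x-d^2(x,y)\big)\le\frac1{|Y|}\sum_{x,x'\in Y}M(x,x'). \tag{11}$$
We show that the double sum is at most $\tau|Y|$. Let $Y_s$ be the set of edges of $Y$ at the red vertex $s$, and put $n_s=|Y_s|$. The block $Y_s\times Y_s$ contributes
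$$n_s\Big(b^2+\sum_{x\in Y_s}(\chi_x-b^2/D)\Big). \tag{12}$$

*Pairs with a red end outside $A$.* For $s\notin A$, the contribution (12) is at most $b^2$ per point. Now consider a pair with different red ends, not both in $A$. Then $\chi_x+\chi_{x'}\le\Lambda$, so $M\le0$ if the edges are disjoint. If they share a blue end, then $M\le g+(\chi_x+\chi_{x'})/2$.

Charge each ordered pair to its first point whose red end is outside $A$. At its blue end, such a point has at most $D^*$ partners outside $A$ and at most $\rho$ partners at $A$. Its total charge is at most $b^2+gD^*+\rho(2g+\Lambda)$. This is at most $\tau$, because $\tau/D^*\to g(\Lambda-3\zeta)/(\Lambda-4\zeta)>g$ as $D^*\to\infty$.

*Pairs with both red ends in $A$.* For $s\in A$, every edge at $s$ has $\chi_x\ge\zeta\ge b^2/D$. So the bracket in (12) is largest when $n_s=D$, where it equals $\tau$.

Let $s'\in A\setminus\{s\}$ have $n_{s'}\ge1$. A linked pair in $Y_s\times Y_{s'}$ contains a marked edge, so $\chi_x+\chi_{x'}\le\Lambda-2\zeta$ and $M\le-\zeta$. A disjoint pair that is not linked has $M\le-3\zeta$. At most one pair shares a blue end, and it has $M\le g+\zeta$. Hence this block contributes at most $g+2\zeta-\zeta n_sn_{s'}$.

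If $n_s\ge g/\zeta+2$, all these blocks are nonpositive. The blocks $Y_s\times Y_{s'}$ with $s'\in A$, including $s'=s$, then sum to at most $n_s\tau$. If $1\le n_s<g/\zeta+2$, they sum to at most $n_s(b^2+n_s\Lambda)+\rho(g+2\zeta)$. This is bounded independently of $D^*$, so it is also at most $n_s\tau$. ∎

**Lemma 3.4.** For all $a,a'\ge0$, the solution $S$ is a $\rho$-local optimum.

*Proof.* Close $t\le\rho$ centers, and let $A$ be the set of red vertices whose centers were closed. Extend $\theta$ to the sites as follows. Put $\theta_x=p$ at vacant sites, $\theta_x=\tau/\lceil\tau/p\rceil$ at occupied sites whose center was closed, and $\theta_x=0$ at the other occupied sites.

By (10), each $\theta_x$ is at most the cost of $x$ after the closing, and $\sum_x\theta_x=\mathrm{cost}(S)+t\tau$. After opening any centers $y_1,\dots,y_t$, the cost is therefore at least
$$\sum_x\theta_x-\sum_{i=1}^t\sum_x\big(\theta_x-d^2(x,y_i)\big)^+. \tag{13}$$
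Since $\theta_x\le p$, the positive terms of each $y_i$ all lie in the core or all lie in one site. In either case they sum to at most $\tau$. So (13) is at least $\mathrm{cost}(S)$. ∎

From now on we fix $b$ and $\rho$, let $\zeta\to0$, and let $D^*\to\infty$ fast enough for these lemmas to hold. Then $\tau\to\infty$, $\tau=o(n_0)$, and
$$k_0\tau=(\Lambda+o(1))n_0,\qquad k_0^*\tau=(g+o(1))n_0. \tag{14}$$
One more estimate is needed to pass from the reference solution to a global optimum.

**Lemma 3.5.** Let $\theta=b^2+\Lambda/4$. Uniformly in $y$,
$$\sum_{x\in\mathrm{core}}\big(\theta-d^2(x,y)\big)^+\le(g+\Lambda/4+o(1))D^* .$$

*Proof.* Use (11) with $\theta_x=\theta$. Now $M$ equals $\theta$ on the diagonal, $g+\Lambda/4$ for a shared blue end, and $\Lambda/4$ for a shared red end. It is at most $-\Lambda/4$ for disjoint edges. Since $D=O(D^*)$, the double sum can be positive only if $|Y|=O(D^*)$.

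Call a vertex *big* if it meets more than $(D^*)^{0.9}$ edges of $Y$. There are $O((D^*)^{0.1})$ big vertices, so $O((D^*)^{0.2})$ edges have two big ends. Their rows in $M$ sum to $O((D^*)^{1.2})$. This is $o(D^*|Y|)$, since $|Y|>(D^*)^{0.9}$ whenever a big vertex exists.

Every other row sums to at most $\max\{(g+\Lambda/4)D^*,\ \Lambda D/4\}+o(D^*)$. Since $\Lambda D=(g+o(1))D^*$, the claim follows. ∎

*Proof of Theorem 1.3(ii).* We distinguish two cases.

**Case 1:** $\alpha<9$. Choose $b\in(1,3)$ with $b^2>\alpha$, and use no sites. Since $g<\Lambda$, the reference solution is feasible by (14). Take $p>n_0$. A global optimum then penalizes no point and costs at most $n_0$, while $\mathrm{cost}(S)=(b^2-o(1))n_0$.

**Case 2:** $\alpha\ge9$. Then $\beta<3/2$, as otherwise $r=3$ would qualify. There is a $b>3$ with
$$b^2>\alpha+\beta(b^2-2b-3)=\alpha+\beta(g-\Lambda). \tag{15}$$
Indeed, if $\beta\le1$, any large $b$ works. Otherwise $\beta=\beta_r$ for some $r>3$, and $\alpha<\alpha_r$. Then $b=r$ works, because $\alpha_r+\beta_r(r^2-2r-3)=r^2$.

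Take $p=b^2+\Lambda$, $a'=0$ and $a=k_0^*-k_0$, so that $k=k_0^*$. By (14), $a\tau=(g-\Lambda+o(1))n_0$. The reference solution costs $n_0+a\tau+o(n_0)$.

Suppose that a global optimum has centers within distance $\sqrt p$ of exactly $j$ sites. At most $k-j$ of its centers can serve the core. Lemma 3.5, used as in (13), shows that its cost is at least
$$n_0\theta-(k-j)(g+\Lambda/4+o(1))D^*+(a-j)\tau=n_0+a\tau+j(\Lambda/4+o(1))D^*-o(n_0).$$
Hence $jD^*=o(n_0)$. The costs of the global optimum therefore satisfy
$$\Pi^*\ge(g-\Lambda-o(1))n_0,\qquad C^*+\Pi^*\le(1+g-\Lambda+o(1))n_0 .$$
Since $\alpha\ge\beta$,
$$\alpha C^*+\beta\Pi^*=\alpha(C^*+\Pi^*)-(\alpha-\beta)\Pi^*\le\big(\alpha+\beta(g-\Lambda)+o(1)\big)n_0 .$$
By (15), this is eventually less than $\mathrm{cost}(S)=(b^2-o(1))n_0$. ∎

### 3.3 The necessary swap size

*Proof of Theorem 1.4.* Let $u=\lceil\sqrt\rho\,\rceil$, $k=\rho+u$ and $0<w<u$. At each unit vector $e_1,\dots,e_k$, put one *main* point with a very large penalty. Also put there many *light* points, each with penalty $\epsilon^2$ and with total penalty $w$. Choose $\epsilon<1/2$ so small that $u((\sqrt2-\epsilon)^2-1)\ge w$.

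Add $k-1$ remote points, each with penalty $1+w$. Place them so far away that no center can serve two of them, or one of them and a point of the simplex.

Let $S$ consist of the remote points and the centroid of the simplex. Then $\mathrm{cost}(S)=k-1+kw$. Consider a swap after which $t$ centers serve points of the simplex. We may assume that all main points are served, so $t\ge1$. At least $t-1$ remote points are penalized, at a cost of $(t-1)(1+w)$.

Suppose that one of the $t$ centers is not within $\epsilon$ of a vertex. The light points then cost at least $(k-t+1)w$. The main points cost at least $k-t$, because a cluster of $j$ of them costs at least $j-1$.

Otherwise all $t$ centers are new, so $k-t\ge u$. At least $k-t$ vertices are at distance at least $\sqrt2-\epsilon$ from all of them. The light points cost at least $(k-t)w$, and the main points cost at least $(k-t)(\sqrt2-\epsilon)^2\ge k-t+w$.

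In both cases the total is at least $k-1+kw$, so $S$ is a $\rho$-local optimum. Opening $e_1,\dots,e_k$ gives $C^*=0$ and $\Pi^*=(k-1)(1+w)$. Letting $w\to u$ yields
$$\beta\ge1+\frac u{(u+1)(k-1)}=1+\frac1{u+\rho+(\rho-1)/u}\ge1+\frac1{(\sqrt\rho+1)^2}.$$
Conversely, Theorem 1.3(i) gives $\beta=1+\gamma$ with $\rho=\lceil1+1/\gamma\rceil$ for $\gamma\le1$. ∎

## 4 Tight bounds for the fixed-penalty method for $k$-MeaO

### 4.1 The algorithm

The method combines the reduction of Charikar et al. (2001) with swap local search.

**Algorithm 1** (input: $\mathcal X$, $k$, $z\ge1$ and a positive estimate $U\ge\mathrm{OPT}$; constants: $B,\rho,\mu$)

1. Give every point the penalty $p=\mu U/z$.
2. From arbitrary initial centers, compute a $\rho$-local optimum $S$ of this $k$-MeaP instance.
3. Return $S$, and discard the $\min\{n,\lfloor Bz\rfloor\}$ points farthest from it.

### 4.2 The analysis

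A small penalty lets a local optimum abandon too many points, while a large penalty lets it spend centers on the true outliers. The proof balances these two effects.

*Proof of Theorem 1.5(i).* Compare $S$ with an optimal solution of $k$-MeaO, for which $C^*\le U$ and $\Pi^*\le\mu U$. Using $2\kappa\sqrt{CC^*}\le C+\kappa^2C^*$ in (9) gives
$$p|P|\le(1+\kappa)^2U+\kappa\mu U .$$
Let $\kappa<B$, and take $\mu=(1+\kappa)^2/(B-\kappa)$. Then $|P|\le Bz$, so all penalized points are discarded. By Theorem 1.3(i), the returned cost is at most $(\alpha_r+\beta_r\mu)U$ for every $r\in[2,\rho]$.

For $r=\rho=3$, this equals $(9+49/(6B-8))U$. For large $\rho$, take $r=1+\sqrt{4+\mu}$, which gives $\alpha_r+\beta_r\mu=r^2$. As $\rho\to\infty$, we have $\mu\to4/(B-1)$ and $r^2\to R(B)$. ∎

*Proof of Theorem 1.5(ii).* We use the example of Section 3.2 with a fixed $p$. Let $z=a\lceil\tau/p\rceil$ be the number of points at occupied sites, and put $U=pz/\mu$. Then Algorithm 1 uses the penalty $p$ and, by Lemma 3.4, may return $S$. In each case below, (14) gives
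$$\mu n_0\le a\tau=(\mu+o(1))n_0,\qquad 0\le k-k_0^*-a'=o(n_0/\tau). \tag{16}$$

We first check that (16) makes $U$ an accurate estimate. The reference solution is feasible, so $\mathrm{OPT}\le n_0\le U=(1+o(1))n_0$. For the reverse bound, put $\theta_x=\bar b^2$ on the core, $\theta_x=\tau/\lceil\tau/p\rceil$ at all occupied sites, and $\theta_x=p$ at vacant sites. By Lemma 3.3 with $A=\emptyset$, any $k$ centers have $k$-MeaP cost at least $\sum_x\theta_x-k\tau$. Hence
$$\mathrm{OPT}\ge\sum_x\theta_x-k\tau-pz=b^2n_0-k_0^*\tau-o(n_0)=(1-o(1))n_0 .$$

**Case 1:** $\mu(B-1)<4$. Choose $b>1$ so close to $1$ that $\Lambda-g=3+2b-b^2>\mu(B-1)$. Put $a=\lceil\mu n_0/\tau\rceil$ and $a'=a+k_0-k_0^*$. The vacant sites contain $(\mu+\Lambda-g+o(1))n_0/p$ points, which is more than $Bz=(B\mu+o(1))n_0/p$. So one of these points is not discarded. Moving the sites far away makes the returned cost arbitrarily large.

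**Case 2:** $\mu(B-1)\ge4$. Take $b=1+\sqrt{4+\mu}$, so that $g-\Lambda=\mu$ and $b^2\ge R(B)$. Put $a'=0$ and $a=\max\{k_0^*-k_0,\lceil\mu n_0/\tau\rceil\}$. The returned cost is at least
$$(n_0-Bz)\bar b^2=(1-B\mu/p-o(1))\,b^2U .$$
Choosing the constant $p$ large enough completes the proof. ∎

## 5 Conclusions

We have determined all pairs of factors that local optima of $k$-MeaP can guarantee with a fixed swap size. The picture differs from $k$-median in two ways: the limiting ratio $9$ is reached with three swaps, and the penalty factor can approach $1$ only if the connection factor diverges.

The second statement concerns search on the true objective. If all penalties are first multiplied by $2/3$, then (9) and $2\kappa\sqrt{CC^*}\le C/3+3\kappa^2C^*$ give the pair $(9+\varepsilon,1+\varepsilon)$ for large $\rho$. For $k$-MeaO, no constant choice of scale improves on $R(B)$.

Two questions remain open. For two swaps, our results place the locality gap of $k$-MeaP between $9$ and $10$. Also, Theorem 1.5(ii) does not cover algorithms that try several penalties on the same instance or change the penalty during the search.
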